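\documentclass[a4paper,envcountsame]{llncs}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,enumerate,longtable}
\usepackage{hyperref}

\def\X{\mathcal{X}}
\def\E{\mathbb{E}}
\def\eps{\varepsilon}
\def\Mn{M_{\mathrm{norm}}}
\def\BR{{B\!R}}
\def\nBR{{\overline{B}\!R}}
\def\BnR{{B\!\overline{R}}}
\def\nBnR{{\overline{B}\!\overline{R}}}

\title{Solomonoff Induction Violates\\ Every Computable Confirmation Criterion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
A \emph{confirmation criterion} says, given the past, whether an observation
should raise or lower the belief that all ravens are black.
Leike and Hutter showed that Solomonoff induction violates Nicod's criterion,
and that on computable strings normalizing the prior removes all but finitely
many violations. We show that on noisy data neither normalization nor a
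different criterion helps. For every universal machine and every computable
criterion, the belief almost surely moves the wrong way on a set of time steps
of upper density one. The violation at time $t$ has size $t^{-1/2-o(1)}$.
Both the frequency and the size are optimal.
The normalized prior violates even every limit computable criterion, and its
belief that all ravens are black is a 2-random real.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A theory of induction should tell us which general laws to believe in the long
run. It should also tell us which observations count in their favor.
Solomonoff's theory~\cite{Sol64,Sol78} does well on the first count.
Its prior $M$ is the output distribution of a universal monotone Turing machine
with random input. If the data come from a computable distribution under which
the hypothesis $H$ `all ravens are black' is true, then the posterior
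probability of $H$ tends to one almost surely~\cite{BD62,Hut07}.

The classical proposal on the second count is \emph{Nicod's criterion}, by which
every black raven supports $H$. Applied to the contrapositive of $H$, it makes
every green apple support $H$ too, which is Hempel's paradox~\cite{Hem45}.
Good~\cite{Goo67} observed that a Bayesian with a suitable prior violates the
criterion. Leike and Hutter~\cite{LH15} proved that Solomonoff's prior does so:
along every computable string compatible with $H$, the belief in $H$ drops
infinitely often. For the normalized prior $\Mn$ it drops only finitely often.
For stochastically sampled strings their analysis is inconclusive, even for
uniform i.i.d.\ observations~\cite[Ex.~14]{LH15}.

This leaves room for an optimistic reading. The violations might be rare,
normalization might remove them in general, or a more refined rule might say
when a black raven supports $H$. We rule out all three possibilities.
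The following statements hold for every universal machine.
\begin{itemize}
\item In a noisy computable environment, such as the uniform one, $M$ almost
surely violates \emph{every} computable criterion on a set of time steps of
upper density one (Theorem~\ref{thm:M}). In particular, there are arbitrarily
late times at which $99\%$ of all black ravens seen so far have counted against
$H$.
\item The same holds for $\Mn$, even for every \emph{limit computable} criterion
(Theorem~\ref{thm:Mnorm}). Moreover, $\Mn(H)$ is Martin-L\"of random relative to
the halting problem, hence not limit computable (Theorem~\ref{thm:random}).
\item The violations have size at least $1/(g(t)\sqrt t)$, however slowly the
computable function $g$ tends to infinity. One cannot take $g$ constant, replace
upper by lower density, or raise the complexity of the criteria by another jump
(Proposition~\ref{prop:optimal}).
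\item On every computable string compatible with $H$, the frequency of
disconfirmations under $M$ has limit superior one and limit inferior zero
(Theorem~\ref{thm:det}).
\end{itemize}

Besides~\cite{LH15}, the closest work concerns the complexity of universal
priors. The values of $\Mn$ on finite strings are limit computable, whereas a
different normalization is not, for specially constructed
machines~\cite{LH15b}. Barmpalias, Cenzer, and Porter~\cite{BCP17} showed that
the probability of finite output under $M$ is 2-random. Normalization removes
finite outputs, but we show that their complexity reappears in the belief in
$H$. Barmpalias and Liu~\cite{BL21} proved that lower semicomputable betting
strategies with an effectively prescribed favorite outcome do not capture
Martin-L\"of randomness. Bauwens and Kuznetsov~\cite{BK26} found strings on which
the normalized predictions of a never-occurring event have infinite sum.
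These last two results construct individual strings, while ours on noisy data
describe almost all strings. Our notation is collected on
page~\pageref{app:notation}.

\section{Preliminaries}
\label{sec:prelim}

For a finite alphabet $\X$ we write $\X^*$ for the finite strings, $\epsilon$
for the empty string, $|y|$ for length, and $y\sqsubseteq z$ if $y$ is a prefix
of $z$. The prefixes of $x$ of length $t$ and $t-1$ are $x_{1:t}$ and $x_{<t}$.
A finite string also denotes the event consisting of its finite and infinite
extensions. We write $f\lesssim f'$ if $f\le cf'$ for a constant $c>0$, and
$f\asymp f'$ if this holds in both directions. The \emph{upper} and \emph{lower
density} of $R\subseteq\mathbb N$ are the limit superior and inferior of
$\#(R\cap[1,n])/n$.

The halting problem is denoted by $\emptyset'$, its enumeration up to stage $j$
by $\emptyset'_j$, and its jump by $\emptyset''$. \emph{Limit computable} means
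computable with oracle $\emptyset'$, and \emph{2-random} means Martin-L\"of
random relative to $\emptyset'$.

A \emph{semimeasure} is a function $\rho:\X^*\to[0,1]$ with
$\rho(y)\ge\sum_a\rho(ya)$. We write $\rho(a\mid y):=\rho(ya)/\rho(y)$.
Fix any universal monotone machine $U$, that is, one that simulates each
monotone machine after reading a code word for it~\cite{WSH11}.
\emph{Solomonoff's prior} $M$ is the distribution of the finite or infinite
output of $U$ on fair coin flips. Its values $M(y)$ are positive and have
computable nondecreasing nonnegative rational approximations $M_j(y)$.
The \emph{normalized prior} is the measure given by $\Mn(\epsilon):=1$ and
\[
 \Mn(ya):=\Mn(y)\,\frac{M(ya)}{\sum_{b\in\X}M(yb)}.
\]
On finite strings, $\Mn$ is limit computable and satisfies $\Mn\ge M$.

We use the following standard forms of universality~\cite[Ch.~4]{LV08}.
Up to a constant factor, $M$ dominates the output distribution of any monotone
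machine on all events. On finite strings it dominates every lower semicomputable
semimeasure, and hence every nonnegative summable lower semicomputable function.
By the coding theorem, every such function $f$ on $\mathbb N$ satisfies
$f(n)\lesssim2^{-K(n)}$, where $K$ is prefix complexity.

\emph{Ville's inequality} says that a nonnegative supermartingale with initial
value $c$ ever exceeds $c'$ with probability at most $c/c'$.
We also need a conditional form of Solomonoff's error bound.

\begin{lemma}[Solomonoff's Bound~\cite{Sol78}]
\label{lem:sol}
Let $\nu$ be a probability measure on infinite strings and let
$\rho:\X^*\to[0,\infty)$ satisfy $\rho(z)\ge\sum_a\rho(za)$.
Let $\nu(y)>0$, $\beta>0$, $N\ge|y|$, and $\rho(z)\ge\beta\nu(z)$ for all
$|z|\le N$. Then
\[
 \sum_{t=|y|+1}^{N}\E_\nu\Bigl[\max_a\bigl(\nu(a\mid x_{<t})-\rho(a\mid x_{<t})\bigr)^2
 \Bigm| y\Bigr]\le\frac12\ln\frac{\rho(y)}{\beta\nu(y)}.
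\]
\end{lemma}
\begin{proof}
Assign the missing mass of $\rho(\,\cdot\mid x_{<t})$ to an extra symbol.
By Pinsker's inequality each maximum is at most half the relative entropy of the
two conditional distributions. By the chain rule the expected relative entropies
sum to
\[
 \E_\nu\Bigl[\ln\frac{\nu(x_{1:N})\rho(y)}{\rho(x_{1:N})\nu(y)}\Bigm| y\Bigr],
\]
and $\nu(x_{1:N})/\rho(x_{1:N})\le1/\beta$. \qed
\end{proof}

\section{Criteria for the Black Ravens}
\label{sec:criteria}

\paragraph{Setup.}
As in~\cite{LH15}, the alphabet $\X$ consists of the black raven $\BR$, the
non-black raven $\nBR$, the black non-raven $\BnR$, and the non-black non-raven
$\nBnR$. Let $G:=\X\setminus\{\nBR\}$. The hypothesis $H$ is the set of finite
and infinite strings over $G$, and $H^c$ is its complement. Let
$H^c_n\subseteq H^c$ consist of the strings whose first $\nBR$ comes after
position $n$. For a prior $\xi\in\{M,\Mn\}$ and $y\in G^*$,
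\begin{equation}\label{eq:doubt}
 \xi(y\cap H^c_n)=\sum_{z\in G^*:\ y\sqsubseteq z,\ |z|\ge n}\xi(z\,\nBR).
\end{equation}
The change in belief caused by observing $a\in G$ after $y$ is
\[
 \Delta_\xi(y,a):=\xi(H\mid ya)-\xi(H\mid y).
\]
The observation \emph{confirms} $H$ if this is positive and \emph{disconfirms}
$H$ if it is negative.

\paragraph{Criteria and Noise.}
Fix a nonempty set $F\subsetneq G$ of observations to be judged, for instance
$\{\BR\}$ or $\{\BR,\nBnR\}$. A \emph{criterion} is a function
$\sigma:G^*\times F\to\{+1,-1\}$, read as a claim about the sign of $\Delta_\xi$.
Nicod's criterion is the constant $+1$.

A \emph{noisy environment} is a measure $\mu$ on $G^\infty$ given by computable
conditional probabilities such that, for some rational $\delta>0$,
\[
 \mu(a\mid y)\ge\delta\quad\text{and}\quad\mu(G\setminus F\mid y)\ge\delta
 \qquad\text{for all }y\in G^*,\ a\in F.
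\]
Thus $H$ is true in $\mu$. Examples are all computable i.i.d.\ and Markov sources
on $G$ with positive probabilities.

\begin{definition}[Reversal]
\label{def:reverse}
The prior $\xi$ \emph{reverses} the criterion $\sigma$ in $\mu$ iff the following
holds for every computable nondecreasing unbounded function
$g:\mathbb N\to\{1,2,\dots\}$. With $\mu$-probability one, the time steps $t$
with
\begin{equation}\label{eq:reverse}
 \sigma(x_{<t},a)\,\Delta_\xi(x_{<t},a)\le-\frac1{g(t)\sqrt t}
 \qquad\text{for all }a\in F
\end{equation}
form a set of upper density one.
\end{definition}

\section{Reversing Every Criterion}
\label{sec:main}

We start with a prior for which the mechanism is easy to see.

\begin{example}[A Tilted Alternative]
Let $\mu$ be uniform i.i.d.\ on $G$ and let $0<\eta<1$. Let $\nu$ draw $n$
i.i.d.\ symbols from $G$, with probability $(1+\eta)/3$ for $\BR$, and then print
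$\nBR$ forever. Under the prior $\frac12\mu+\frac12\nu$, each black raven among
the first $n$ observations multiplies the odds against $H$ by $1+\eta$.
\hfill$\Diamond$
\end{example}

Solomonoff's prior contains this alternative, but also the opposite tilt and all
others, with weights we do not control. We therefore use many tilted
alternatives, which we view as gamblers betting against $\mu$. With high
probability one of them is lucky and comes to hold a noticeable share of the
belief in $H^c$. By Lemma~\ref{lem:sol}, the rest of that belief must then follow
its bets on most steps of a long block.

\subsection{Setup}
\label{ssec:setup}

Fix $\xi$, a noisy environment $\mu$, and a criterion $\sigma$. A \emph{history}
is a string $y$ with $\mu(y)>0$. Probabilities, expectations, and martingales
refer to $\mu$ unless stated otherwise. On histories define
\[
 h(y):=\frac{\xi(y)}{\mu(y)},\qquad
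 d_n(y):=\frac{\xi(y\cap H^c_n)}{\mu(y)},\qquad d:=d_0 .
\]
The functions $h$, $d_n$, and $d-d_n$ are nonnegative supermartingales.
We have $0<d_n\le d\le h$, and $d_n(y)=d(y)$ if $|y|\ge n$. By universality
$M\ge c_\mu\mu$ for some $c_\mu>0$, so $h\ge c_\mu$.
For a positive function $f$ and $a\in F$ put
\[
 \partial_af(y):=\frac{f(ya)}{f(y)}-1,\qquad
 \|\partial f(y)\|:=\max_{a\in F}|\partial_af(y)|.
\]
Since $\xi(H\mid y)=1-d(y)/h(y)$,
\begin{equation}\label{eq:delta}
 h(ya)\,\Delta_\xi(y,a)=d(y)\,\partial_ah(y)-\bigl(d(ya)-d(y)\bigr).
\end{equation}
If $f\ge c>0$ is a supermartingale, Lemma~\ref{lem:sol} with $\rho=f\mu$ and
$\nu=\mu$ gives
\begin{equation}\label{eq:energy}
 \E\sum_{t=1}^\infty\|\partial f(x_{<t})\|^2\le\frac1{2\delta^2}\ln\frac{f(\epsilon)}c.
\end{equation}
By \eqref{eq:energy}, Ville's inequality, and $h(ya)\le h(y)/\delta$ for
$a\in F$, almost surely
\begin{equation}\label{eq:typical}
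 \sum_t\|\partial h(x_{<t})\|^2<\infty
 \qquad\text{and}\qquad
 \sup_{t,\ a\in F}\max\{h(x_{<t}),h(x_{<t}a)\}<\infty .
\end{equation}

\paragraph{Rounds.}
Fix $g$ as in Definition~\ref{def:reverse}. We carry out one construction for
each \emph{round} $i\ge1$. Different rounds may overlap in time. In round $i$ set
$\eps:=2^{-i}$ and $\beta:=16^{-i}$, and compute positive integers
$\lambda,J,L,t_i$ with
\begin{equation}\label{eq:parameters}
\begin{aligned}
 \lambda^2&\ge\frac8{\delta^2\eps}\ln\frac{20}{\eps\beta},&\qquad
 J&>\frac{40}\eps\,e^{2\lambda^2/\delta},\\
 L&=i\,2^J,&
 g(t_i)&\ge\frac L{\beta\eps^2}.
\end{aligned}
\end{equation}
We mostly suppress the dependence on $i$. Note that $\lambda^2\delta\ge16$, and
that $\eps\lambda^2$ and $t_i$ tend to infinity with $i$.

A \emph{block} is an interval $\{n+1,\dots,n+\ell\}$ of time steps, where
$n\ge t_i$ and $\ell=\lceil\max\{n/\eps,\,4\lambda^2/\delta^2\}\rceil$.
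A \emph{slot} is a union of $L+1$ consecutive blocks. We call round $i$
\emph{contrary} for $x$ if there is a block, of length $\ell$ say, in which all
but at most $2\eps\ell$ steps $t$ satisfy
\begin{equation}\label{eq:contrary}
 \sigma(x_{<t},a)\,\Delta_\xi(x_{<t},a)\le-\frac{\beta\eps}{16L\sqrt\ell}
 \qquad\text{for all }a\in F.
\end{equation}

\begin{lemma}[Contrary Rounds Suffice]
\label{lem:rounds}
If infinitely many rounds are contrary for $x$, then \eqref{eq:reverse} holds on
a set of upper density one.
\end{lemma}
\begin{proof}
Consider a contrary round $i\ge8$ and its block. If $t$ lies in the block and
$t\ge\eps\ell$, then
\[
 \frac{\beta\eps}{16L\sqrt\ell}\ge\frac{\beta\eps^{3/2}}{16L\sqrt t}
 \ge\frac{\beta\eps^2}{L\sqrt t}\ge\frac1{g(t)\sqrt t}.
\]
So \eqref{eq:reverse} holds for at least $(1-3\eps)\ell$ of the first
$n+\ell\le(1+\eps)\ell$ steps. \qed
\end{proof}

\paragraph{Gamblers.}
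Put $u(y,a):=\sigma(y,a)$ for $a\in F$, and
\[
 u(y,a):=-\frac{\sum_{b\in F}\sigma(y,b)\mu(b\mid y)}{\mu(G\setminus F\mid y)}
 \qquad\text{for }a\in G\setminus F.
\]
Then $|u|\le1/\delta$, and $u(y,\cdot)$ has mean zero under
$\mu(\,\cdot\mid y)$. With $q:=\mu(F\mid y)$, its second moment lies between
$q\ge\delta$ and $q+q^2/(1-q)\le1/\delta$.

The \emph{gambler} of a slot is the martingale $Z$ with $Z(\epsilon):=1$ and
\[
 Z(ya):=Z(y)\Bigl(1+\frac\lambda{\sqrt\ell}\,u(y,a)\Bigr)
\]
if step $|y|+1$ lies in a block of the slot and this block has length $\ell$.
Outside the slot, $Z(ya):=Z(y)$. Every factor lies in $[\frac12,\frac32]$, and
$Z\mu$ is a probability measure.

The next lemma is purely probabilistic. In the applications, $r_s$ is the part of
the belief in $H^c$ that is still unaccounted for when gambler $s$ is set up.

\begin{lemma}[Some Gambler Takes Over]
\label{lem:takeover}
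Let $2^J\le S\le L$. Let $I_1,\dots,I_S$ be disjoint slots in increasing order,
with gamblers $Z_1,\dots,Z_S$. Let $r_1,\dots,r_S$ be nonnegative
supermartingales such that, for all $s\le s'\le S$,
\begin{equation}\label{eq:hyp}
 r_s(\epsilon)\le S-s+1
 \qquad\text{and}\qquad
 r_s(y)\ge\beta Z_{s'}(y)\ \text{ whenever }|y|\le\max I_{s'}.
\end{equation}
Then with probability at least $1-\eps$ there are $s\le s'$ and a block of
$I_{s'}$, of length $\ell$ say, in which all but at most $\eps\ell$ steps $t$
satisfy
\begin{equation}\label{eq:follow}
 r_s(x_{<t})\ge\frac\beta4
 \quad\text{and}\quad
 \sigma(x_{<t},a)\,\partial_ar_s(x_{<t})\ge\frac\lambda{2\sqrt\ell}
 \ \text{ for all }a\in F.
\end{equation}
\end{lemma}
\begin{proof}
Call $I_{s'}$ \emph{successful} if it contains such a block for some $s\le s'$.
This event is determined by the history at the end of $I_{s'}$.
For $1\le k\le L$, say that a gambler \emph{reaches $k$} at the first step in the
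first $L$ blocks of its slot after which its value is at least $k$, if there is
such a step. Its value is then at most $2k$.

\smallskip\noindent
\emph{Step 1: Given any history $y$ ending just before its slot, a gambler $Z$
reaches $k$ with probability at least $1/(4k)$.}

Let $\nu:=Z\mu$ and let $n$ be the end of the $L$-th block. We have
$\sqrt{1+v}\le1+v/2-v^2/16$ for $|v|\le\frac12$. So each block multiplies the
expectation of $\sqrt Z$ by at most $e^{-\lambda^2\delta/16}\le e^{-1}$, and
\[
 \nu\bigl(Z(x_{1:n})<k\mid y\bigr)
 \le\sqrt k\;\E_\nu\bigl[Z(x_{1:n})^{-1/2}\mid y\bigr]
 =\sqrt k\;\E\bigl[Z(x_{1:n})^{1/2}\mid y\bigr]
 \le\sqrt L\,e^{-L}.
\]
Hence $Z$ reaches $k$ with conditional $\nu$-probability at least $\frac12$.
At that moment the density of $\nu$ with respect to $\mu$ is at most $2k$, which
proves the claim.

\smallskip\noindent
\emph{Step 2: Suppose that $Z=Z_{s'}$ reaches $k$ at the last step of $y$, and
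that $r_s(y)\le20k/\eps$ for some $s\le s'$. Then, given $y$, the slot $I_{s'}$
is successful with probability at least $\pi:=\frac14e^{-2\lambda^2/\delta}$.}

Let $I$ be the block following the one that contains step $|y|$. Let $\ell$ be
its length, $n$ its last step, and $\eta:=\lambda/\sqrt\ell$. Put $\nu:=Z\mu$ and
$\rho:=r_s\mu$, so that $\rho(y)/(\beta\nu(y))\le20/(\eps\beta)$.
If the second condition in \eqref{eq:follow} fails at $t\in I$ for $a\in F$, then
\[
 |\nu(a\mid x_{<t})-\rho(a\mid x_{<t})|
 =\mu(a\mid x_{<t})\,\bigl|\eta-\sigma(x_{<t},a)\,\partial_ar_s(x_{<t})\bigr|
 \ge\frac{\delta\eta}2 .
\]
By Lemma~\ref{lem:sol} and \eqref{eq:parameters}, the expected number of such
steps under $\nu(\,\cdot\mid y)$ is at most
\[
 \frac2{\delta^2\eta^2}\ln\frac{20}{\eps\beta}\le\frac{\eps\ell}4 .
\]
So their number exceeds $\eps\ell$ with $\nu(\,\cdot\mid y)$-probability at most
$\frac14$. Next, $1/Z$ is a $\nu$-martingale with $1/Z(y)\le1$. By Ville's
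inequality, $Z$ later falls below $\frac14$ with
$\nu(\,\cdot\mid y)$-probability at most $\frac14$. Let $W$ be the event that
neither of these two things happens by time $n$. Then $\nu(W\mid y)\ge\frac12$,
and $W$ implies success because $r_s\ge\beta Z$. By the Cauchy--Schwarz
inequality,
\[
 \tfrac14\le\nu(W\mid y)^2
 \le\mu(W\mid y)\;\E\bigl[(Z(x_{1:n})/Z(y))^2\mid y\bigr]
 \le\mu(W\mid y)\,e^{2\lambda^2/\delta}.
\]
For the last inequality, note that at most two blocks are involved, and each
multiplies the second moment by at most $e^{\lambda^2/\delta}$.

\smallskip\noindent
\emph{Step 3: Some slot is successful with probability at least $1-\eps$.}

Suppose not. For $k=1,2,4,\dots,2^{J-1}$, let \emph{group $k$} consist of the $k$
slots $I_{s'}$ with $k\le S-s'+1<2k$. Let $s$ be the first index in the group, so
that $r_s(\epsilon)\le2k$. The event $V$ that no slot before the group is
successful has probability greater than $\eps$. Given $V$, by Step~1 some gambler
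of the group reaches $k$ with probability at least
$1-(1-\frac1{4k})^k\ge\frac15$. By Ville's inequality, $r_s$ ever exceeds
$20k/\eps$ with probability at most $\eps/10$.

Thus with probability at least $\eps/10$ the event $V$ occurs, some gambler of
the group reaches $k$, and $r_s\le20k/\eps$ at the first moment this happens.
All of this is determined by the history at that moment. By Step~2, the first
successful slot lies in group $k$ with probability at least $\eps\pi/10$.
These $J$ events are disjoint, but $J\eps\pi/10>1$ by \eqref{eq:parameters},
a contradiction. \qed
\end{proof}

\subsection{Unnormalized Solomonoff Prior}
\label{ssec:M}

We set up a new gambler whenever the enumeration of $M(H^c)$ has grown by $1/L$.
Pacing a construction by the growth of an enumerable real is a familiar device,
used for example by Ku\v{c}era and Slaman~\cite{KS01}.

\begin{theorem}[$M$ Reverses Every Computable Criterion]
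\label{thm:M}
In every noisy environment, $M$ reverses every computable criterion.
\end{theorem}
\begin{proof}
Let $\alpha:=M(H^c)>0$. The computable rationals
$\alpha_n:=\sum_{z\in G^*,\,|z|<n}M_n(z\,\nBR)$ increase to $\alpha$.
In round $i$, for $s=1,2,\dots$ search for the least $n_s$ with
$\alpha_{n_s}>(s-1)/L$. The search succeeds exactly for
$s\le S:=\lceil L\alpha\rceil$. For large $i$ we have $2^J\le S\le L$.
Let $I_s$ be the earliest slot that begins after $t_i$, after $n_s$, and after
the slots $I_1,\dots,I_{s-1}$. Let $Z_s$ be its gambler and put
$r_s:=Ld_{n_s}$. By \eqref{eq:doubt},
\[
 r_s(\epsilon)\le L(\alpha-\alpha_{n_s})\le S-s+1 .
\]

For every $i$, every $s\le S$, and every $z\in G^*$ of length $\max I_s$, place
the weight $2^{-i}L^{-1}Z_s(z)\mu(z)$ on the string $z\,\nBR$. The resulting
function is lower semicomputable and sums to at most one. Hence
$M(z\,\nBR)\ge c\,2^{-i}L^{-1}Z_s(z)\mu(z)$, with $c>0$ independent of $i$, $s$,
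and $z$. Now let $s\le s'$ and $|y|\le\max I_{s'}$. Since $\max I_{s'}\ge n_s$,
summing over the extensions of $y$ of length $\max I_{s'}$ gives
$r_s(y)\ge c\,2^{-i}Z_{s'}(y)$. So \eqref{eq:hyp} holds for large $i$.

By the Borel--Cantelli lemma, almost every $x$ satisfies \eqref{eq:typical} and
the conclusion of Lemma~\ref{lem:takeover} in all but finitely many rounds.
Fix such an $x$ and a large $i$, and take $s\le s'$ and the block from that
lemma. The block begins after $n_s$, so $r_s=Ld$ there. By \eqref{eq:typical} we
may assume $h(x_{<t}a)\le1/\eps$ for all $t$ and $a\in F$, and
$\sum_t\|\partial h(x_{<t})\|^2\le\eps\lambda^2/16$. Then at most $\eps\ell$
steps have $\|\partial h(x_{<t})\|>\lambda/(4\sqrt\ell)$. For all but $2\eps\ell$
steps of the block, \eqref{eq:delta} and \eqref{eq:follow} with $y=x_{<t}$
therefore give
\[
 \sigma(y,a)\Delta_M(y,a)
 =\frac{d(y)}{h(ya)}\,\sigma(y,a)\bigl(\partial_ah(y)-\partial_ad(y)\bigr)
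 \le-\frac{\beta\eps}{4L}\cdot\frac\lambda{4\sqrt\ell}.
\]
So the round is contrary, and Lemma~\ref{lem:rounds} applies. \qed
\end{proof}

\subsection{Normalized Solomonoff Prior}
\label{ssec:Mnorm}

To pace the gamblers by $\Mn(H^c)$ we need the oracle $\emptyset'$, and
universality says nothing about constructions that use an oracle. The next lemma
closes this gap. It shows that $\Mn$ gives weight to strings in which a non-black
raven appears after an \emph{oracle} computation has halted.

The idea is to print more symbols whenever the computation appears not to have
halted. If it does halt, the output stalls, as in~\cite{BCP17} and
\cite[Thm.~8]{LH15}. Normalization redistributes the stalled mass, and we arrange
that a fixed share goes to $\nBR$. To pay for this, the output always continues
with the least likely symbol, as in the usual diagonal argument against
predictors.

\begin{lemma}[Normalization Simulates the Halting Oracle]
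\label{lem:jump}
Let $(N_i)_{i\ge1}$ be a computable sequence of natural numbers. Let $T$ be a
probabilistic oracle machine that takes inputs $(i,y)$ with $y\in G^{N_i}$ and
may halt with an output in $\mathbb N$. There is a $c>0$ such that for all such
$(i,y)$ and all $n$,
\[
 \Mn(y\cap H^c_n)\ge c\,4^{-i}M(y)\,
 \Pr\bigl[T^{\emptyset'}(i,y)\text{ halts with output at least }n\bigr].
\]
\end{lemma}
\begin{proof}
We perform the following construction for all $(i,y)$ in parallel.
A string $p\in\{0,1\}^*$ is \emph{released at stage $j\ge|p|$} unless $T(i,y)$,
run with coin flips $p$ and oracle $\emptyset'_j$, halts within $|p|$ steps with
an output of at most $|p|$. This is decidable.

We enumerate strings $z_p\in G^*$ and weights $b_p$, starting with
$z_\epsilon:=y$. Once $z_p$ is defined, go through the stages
$j=|p|,|p|+1,\dots$, and at stage $j$ raise $b_p$ to $\sum_{a\in G}M_j(z_pa)$.
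If $p$ is released at stage $j$, stop updating $b_p$, choose $e\in G$ minimizing
$M_j(z_pe)$, and define
\[
 z_{p0}:=z_p\,e\,\BR,\qquad z_{p1}:=z_p\,e\,\BnR .
\]
In this case the choice of $e$ ensures
$b_p\le\frac32\sum_{a\in G\setminus\{e\}}M(z_pa)$.
If $z_p$ is defined and $p$ is never released, we call $p$ a \emph{leaf}.
For a leaf, $b_p=\sum_{a\in G}M(z_pa)$ in the limit.

For fixed $(i,y)$, the strings $z_pa$ in these last two sums form a prefix-free
set of extensions of $y$. Hence $\sum_pb_p\le\frac32M(y)$. Placing the weight
$2^{-i}b_p$ on $z_p\,\nBR$, for all $i,y,p$, thus defines a lower semicomputable
function with sum at most $\frac32$. So for a constant $c_1\in(0,1]$,
\begin{equation}\label{eq:bad}
 M(z_p\,\nBR)\ge c_12^{-i}b_p .
\end{equation}
Next consider the monotone machine that flips coins and prints $z_p$ for longer
and longer prefixes $p$ of its coin flips, as these strings become defined.
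The mixture of these machines with weights $2^{-i}M(y)$ is a lower semicomputable
semimeasure. So for a constant $c_2>0$,
\begin{equation}\label{eq:walk}
 M(z_p)\ge c_22^{-i}M(y)2^{-|p|}.
\end{equation}
For a leaf $p$, the inequalities \eqref{eq:bad}, \eqref{eq:walk}, and $\Mn\ge M$
yield
\begin{equation}\label{eq:leaf}
 \Mn(z_p\,\nBR)=\Mn(z_p)\,\frac{M(z_p\,\nBR)}{M(z_p\,\nBR)+b_p}
 \ge\frac{c_1c_2}2\,4^{-i}M(y)\,2^{-|p|}.
\end{equation}

Finally, take an infinite sequence of coin flips on which $T^{\emptyset'}(i,y)$
halts with output $n'\ge n$. A prefix of it is never released if its length
exceeds $n'$, the running time, and the stage by which the queried oracle bits
have settled. The shortest prefix $p$ that is never released is a leaf.
For large $j$, the first $|p|$ steps of $T$ with oracle $\emptyset'_j$ agree with
the true computation. Since $p$ is not released at these stages, $n'\le|p|$, and
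so $|z_p|\ge n$. Therefore the sum of $2^{-|p|}$ over the leaves with
$|z_p|\ge n$ is at least the probability in the statement. The strings $z_p$ are
distinct extensions of $y$, so the claim follows from \eqref{eq:leaf} and
\eqref{eq:doubt}. \qed
\end{proof}

\begin{theorem}[The Normalized Belief Is 2-Random]
\label{thm:random}
For every $y\in G^*$, the real number $\Mn(H\mid y)$ is 2-random. In particular,
it is not limit computable.
\end{theorem}
\begin{proof}
Let $\Omega'$ be the halting probability of a universal prefix-free machine with
oracle $\emptyset'$, and let $\Omega'_n$ be the probability that it halts in
fewer than $n$ steps. Put $\gamma:=\Mn(H^c\mid y)$ and
$\gamma_n:=\Mn(H^c\setminus H^c_n\mid y)$. By \eqref{eq:doubt}, the $\gamma_n$
are uniformly limit computable and increase to $\gamma$.

Apply Lemma~\ref{lem:jump} with $N_i:=|y|$ to the machine that runs the
prefix-free machine on its coin flips and outputs the running time. This gives
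$\gamma-\gamma_n\ge c(\Omega'-\Omega'_n)$ for some $c>0$ and all $n$.
Given a rational $q<\gamma$, the oracle $\emptyset'$ can find an $n$ with
$\gamma_n>q$, and then $0<\Omega'-\Omega'_n\le(\gamma-q)/c$. Thus $\Omega'$ is
Solovay reducible to $\gamma$ relative to $\emptyset'$. The real $\Omega'$ is
2-random, and by Solovay's theorem, relativized to $\emptyset'$, a real to which
a random real is Solovay reducible is random~\cite[Ch.~9]{DH10}.
So $\gamma$ and $1-\gamma$ are 2-random. \qed
\end{proof}

Lemma~\ref{lem:jump} lets an oracle construction weight the histories only up to
a length fixed in advance. We can therefore no longer place a slot beyond the
part of $\Mn(H^c)$ that is already accounted for. Instead we choose a slot in
which this part hardly moves.

\begin{theorem}[$\Mn$ Reverses Every Limit Computable Criterion]
\label{thm:Mnorm}
In every noisy environment, $\Mn$ reverses every limit computable criterion.
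\end{theorem}
\begin{proof}
Fix an integer $c_0\ge\ln(2/c_\mu)/(2\delta^2)$. In round $i$ put
$\theta:=\eps\beta/(48L)$ and compute an integer $Q>c_0L^2/(\eps\theta)^2$.
Starting right after $t_i$, lay out $L$ consecutive \emph{batches} of $Q$
consecutive slots each. Let $N=N_i$ be the last step of the last slot. The
sequence $(N_i)$ is computable.

\smallskip\noindent\emph{Choosing the slots.}
Let $\alpha:=\Mn(H^c)>0$ and $n_0:=N$. Using $\emptyset'$, for $s=1,2,\dots$
search for an $n_s\ge n_{s-1}$ with $\Mn(H^c\setminus H^c_{n_s})>(s-1)/L$.
The search succeeds exactly for $s\le S:=\lceil L\alpha\rceil$. For large $i$ we
have $2^J\le S\le L$. Moreover,
\begin{equation}\label{eq:rest}
 Ld_{n_s}(\epsilon)\le S-s+1 .
\end{equation}
Define
\[
 o_s:=1+d-d_{n_s},\qquad
 v_s(y):=\|\partial h(y)\|^2+\sum_{j\le s}\|\partial o_j(y)\|^2 .
\]
Each $o_s$ is a supermartingale with $o_s\ge1$ and $o_s(\epsilon)\le2$.
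By \eqref{eq:energy}, $\E\sum_tv_s(x_{<t})\le c_0L$. Hence batch $s$ contains a
slot $I_s$ with
\begin{equation}\label{eq:quiet}
 \E\sum_{t\in I_s}v_s(x_{<t})<\frac{\eps^2\theta^2}L .
\end{equation}
The oracle $\emptyset'$ decides which strings are histories, and by
\eqref{eq:doubt} each value of $o_s$ involves only finitely many values of $\Mn$.
So the left side of \eqref{eq:quiet} is limit computable, and we can find such a
slot using $\emptyset'$. Let $Z_s$ be its gambler. By Markov's inequality, with
probability at least $1-\eps$,
\begin{equation}\label{eq:quiet2}
 \sum_{s\le S}\ \sum_{t\in I_s}v_s(x_{<t})\le\eps\theta^2 .
\end{equation}

\smallskip\noindent\emph{Funding the gamblers.}
Put $Z_s:=1$ for $S<s\le L$. Let $\tau$ be the first time at which
$\sum_{s\le L}Z_s>L/\eps$, and let $\tilde Z_s$ be the martingale $Z_s$ stopped
at $\tau$. Then $\sum_{s\le L}\tilde Z_s\le2L/\eps$, and by Ville's inequality
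$\mu(\tau<\infty)\le\eps$.

For $s\le S$, the oracle $\emptyset'$ can compute $\tilde Z_s$ from
$I_1,\dots,I_s$, without knowing $S$. Indeed, $Z_s$ is constant after $I_s$, and
until then all later gamblers equal one. Also, once finitely many values of
$\sigma$ are known, the stopping condition is a strict inequality between
computable reals, which $\emptyset'$ decides.

Let $T$ be the following oracle machine. On input $(i,y)$ with $y\in G^N$, it
successively computes $n_s$, $I_s$, and $q_s:=\eps\tilde Z_s(y)/(2L)$.
In parallel, it reads its coin flips as a uniform real in $[0,1]$. It halts with
output $n_s$ upon verifying that this real lies strictly between
$q_1+\dots+q_{s-1}$ and $q_1+\dots+q_s$. Since $\sum_sq_s\le1$, its output is at
least $n_s$ with probability at least $q_s+\dots+q_S$.
Lemma~\ref{lem:jump} and $M\ge c_\mu\mu$ give, for all large $i$,
\begin{equation}\label{eq:funded}
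 Ld_{n_s}(y)\ge\frac{c\,c_\mu}2\,8^{-i}\sum_{s'=s}^S\tilde Z_{s'}(y)
 \ge\beta\sum_{s'=s}^S\tilde Z_{s'}(y)
\end{equation}
for all histories of length $N$. The left side is a supermartingale and the right
side a martingale, so \eqref{eq:funded} also holds for shorter histories. Define
\[
 r_s:=Ld_{n_s}+\beta\sum_{s'=s}^S\bigl(Z_{s'}-\tilde Z_{s'}\bigr)
\]
up to time $N$, and keep $r_s$ constant afterwards. By \eqref{eq:rest} and
\eqref{eq:funded}, the $r_s$ are nonnegative supermartingales satisfying
\eqref{eq:hyp}. If $\tau=\infty$ on $x$, then $r_s=Ld_{n_s}$ at $x_{<t}$ and at
$x_{<t}a$, for all $t\le N$ and $a\in F$.

\smallskip\noindent\emph{The change in belief.}
For large $i$, with probability at least $1-3\eps$ we have $\tau=\infty$, the
bound \eqref{eq:quiet2}, and the conclusion of Lemma~\ref{lem:takeover}.
So almost every $x$ satisfies \eqref{eq:typical} and has these three properties
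in all but finitely many rounds. Fix such an $x$ and a round so large that, in
addition, the supremum in \eqref{eq:typical} is at most $1/\eps$. Take $s\le s'$
and the block from Lemma~\ref{lem:takeover}.

By \eqref{eq:quiet2}, at most $\eps\ell$ steps of the block have
$v_{s'}(x_{<t})>\theta^2/\ell$. So for all but $2\eps\ell$ of its steps,
$y=x_{<t}$ satisfies \eqref{eq:follow} as well as
$\|\partial h(y)\|,\|\partial o_s(y)\|\le\theta/\sqrt\ell$.
At $y$ and $ya$ we have $d=o_s-1+r_s/L$, so \eqref{eq:delta} becomes
\[
 h(ya)\,\Delta_{\Mn}(y,a)
 =d(y)\,\partial_ah(y)-o_s(y)\,\partial_ao_s(y)-\frac{r_s(y)}L\,\partial_ar_s(y).
\]
Since $d(y)+o_s(y)\le1+2h(y)\le3/\eps$, we obtain
\[
 h(ya)\,\sigma(y,a)\,\Delta_{\Mn}(y,a)
 \le\frac{3\theta}{\eps\sqrt\ell}-\frac{\beta\lambda}{8L\sqrt\ell}
 \le-\frac\beta{16L\sqrt\ell}.
\]
With $h(ya)\le1/\eps$ this gives \eqref{eq:contrary}. So the round is contrary,
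and Lemma~\ref{lem:rounds} applies. \qed
\end{proof}

\subsection{Consequences and Optimality}
\label{ssec:optimal}

We first specialize to the environment of~\cite[Ex.~14]{LH15}.

\begin{corollary}[Uniform IID Observations]
\label{cor:iid}
Let $\mu$ be uniform i.i.d.\ on $G$ and let $\xi\in\{M,\Mn\}$. The following
hold almost surely.
\begin{enumerate}[(i)]
\item Among the black ravens observed up to time $n$, the fraction that
disconfirmed $H$ has limit superior one and limit inferior zero.
\item Along some sequence of times, the fraction of observed black ravens that
disconfirmed $H$ and the fraction of observed non-black non-ravens that confirmed
$H$ both tend to one.
\end{enumerate}
\end{corollary}
\begin{proof}
Each symbol of $G$ almost surely has frequency $\frac13$. So a property that
holds at all but $o(n)$ of the first $n$ steps holds at all but a vanishing
fraction of the occurrences of each symbol. Apply Theorems~\ref{thm:M}
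and~\ref{thm:Mnorm} with $F=\{\BR,\nBnR\}$. For (i) use the two constant
criteria. For (ii) use $\sigma(y,\BR)=+1$ and $\sigma(y,\nBnR)=-1$. \qed
\end{proof}

\begin{proposition}[Optimality]
\label{prop:optimal}
Let $\mu$ be a noisy environment and $\xi\in\{M,\Mn\}$.
\begin{enumerate}[(i)]
\item Let $\sigma$ be as in Theorem~\ref{thm:M} or~\ref{thm:Mnorm},
respectively. Almost surely, the steps $t$ with
$\sigma(x_{<t},a)\Delta_\xi(x_{<t},a)\le0$ for some $a\in F$ have lower density
zero.
\item Almost surely, for every $c>0$ the steps $t$ with
$|\Delta_\xi(x_{<t},a)|\ge c/\sqrt t$ for some $a\in F$ have density zero.
\item Some limit computable criterion is not reversed by $M$, and some
$\emptyset''$-computable criterion is not reversed by $\Mn$.
\end{enumerate}
\end{proposition}
\begin{proof}
(i) The criterion $-\sigma$ is reversed as well.

(ii) By \eqref{eq:delta}, $d\le h$, and $h\ge c_\mu$,
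\[
 c_\mu|\Delta_\xi(y,a)|\le h(y)\,\|\partial h(y)\|+(1+h(y))\,\|\partial(1+d)(y)\|.
\]
By \eqref{eq:typical} and \eqref{eq:energy} for $f=1+d$, almost surely
$\sum_t\max_{a\in F}\Delta_\xi(x_{<t},a)^2<\infty$. So the reciprocals of the
steps in question have a finite sum, and such a set has density zero.

(iii) By \eqref{eq:doubt}, $M(y\cap H^c)$ is lower semicomputable, and
$\Mn(y\cap H^c)$ is lower semicomputable relative to $\emptyset'$. Hence
$\Delta_M$ is limit computable and $\Delta_{\Mn}$ is $\emptyset''$-computable.
Let $\sigma(y,a)$ be the sign of a rational approximation to $\Delta_\xi(y,a)$
with error at most $2^{-|y|}$, counting zero as positive. Then
$\sigma(y,a)\Delta_\xi(y,a)\ge-2^{-|y|}$. So for $g(t)=t+1$, condition
\eqref{eq:reverse} fails for all large $t$. \qed
\end{proof}

\subsection{Computable Strings}
\label{ssec:det}

On a computable string there is no luck for a gambler to profit from, and $\Mn$
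eventually confirms at every step~\cite[Thm.~11]{LH15}. For $M$, the frequency of
disconfirmation behaves as it does in the noisy case.

\begin{theorem}[Frequency of Disconfirmation for $M$]
\label{thm:det}
Let $x\in G^\infty$ be computable and let $R$ be an infinite decidable set of
time steps. Among the first $n$ elements $t$ of $R$, the fraction for which $x_t$
disconfirms $H$ under $M$ has limit superior one. So does the fraction for which
$x_t$ confirms $H$.
\end{theorem}

For example, $R$ can be the set of all steps, or the set of steps that show a
black raven if this set is infinite.

\begin{proof}
Following~\cite{LH15}, put
\begin{align*}
 A_t&:=\textstyle\sum_{a\ne x_t}M(x_{<t}a\cap H),&
 C_t&:=M(x_{1:t}\cap H),& E_t&:=M(\{x_{<t}\}),\\
 B_t&:=\textstyle\sum_{a\ne x_t}M(x_{<t}a\cap H^c),&
 D_t&:=M(x_{1:t}\cap H^c).
\end{align*}
Here $E_t$ is the probability that the output is exactly $x_{<t}$.
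By \cite[Lem.~4 and~6]{LH15}, the number $\Delta_M(x_{<t},x_t)$ has the sign of
$B_tC_t-A_tD_t-D_tE_t$, and we have $A_t\asymp B_t\asymp2^{-K(t)}$,
$C_t\asymp1$, and $D_t\to0$. Furthermore, $B_t$ is lower semicomputable,
$\sum_tB_t\le1$, and $\sum_tE_t\le1$. Every string in $H^c$ deviates from $x$ at
some step, so $D_t=\sum_{t'>t}B_{t'}$.

Let $R_k$ consist of the elements of $R$ whose rank lies in $(k!,(k+1)!]$, and
let $\ell_k:=\#R_k$. It suffices to find a sequence of $k\to\infty$ along which
all but $o(\ell_k)$ steps of $R_k$ disconfirm, and another along which all but
$o(\ell_k)$ confirm. Write $B(R_k)$ and $E(R_k)$ for the sums of $B_t$ and $E_t$
over $R_k$, and $\omega_k:=\sum_{j\ge k}2^{-K(j)}$. The coding theorem gives
\[
 2^{-K(k)}\gtrsim k^{-3/2},\qquad
 B_t\gtrsim\frac{2^{-K(k)}}{\ell_k}\ \ (t\in R_k),\qquad
 \sum_{\min R_k\le t<\min R_{k+1}}B_t\lesssim2^{-K(k)}.
\]
Consequently $k^{-1/2}\lesssim D_t\lesssim\omega_k$ for $t\in R_k$.

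\smallskip\noindent\emph{Disconfirmation.}
We use a randomized variant of the waiting program of~\cite[Thm.~8]{LH15}.
It picks $i\ge1$ with probability $2^{-i}$. Then, for $k=16^i,16^i+1,\dots$, it
picks $t\in R_k$ uniformly, extends its output to $x_{<t}$, and waits until it
has verified $B(R_k)>1/k$. Since $\sum_kB(R_k)\le1$, there is a least $k\ge16^i$
with $B(R_k)\le1/k$, and there the program waits forever. For this $k$ and all
$t\in R_k$ we get $E_t\gtrsim2^{-i}/\ell_k$. If such a $t$ does not disconfirm,
then
\[
 B_t\ge B_tC_t\ge D_tE_t\gtrsim2^{-i}k^{-1/2}/\ell_k .
\]
As $B(R_k)\le1/k$, the number of these steps is
$\lesssim2^ik^{-1/2}\ell_k\le2^{-i}\ell_k$. Now let $i\to\infty$.

\smallskip\noindent\emph{Confirmation.}
For large $t$ we have $A_tD_t\le B_tC_t/2$. If $k$ is large and $t\in R_k$ does
not confirm, then $D_tE_t\ge B_tC_t/2$, and thus
$E_t\gtrsim2^{-K(k)}/(\ell_k\omega_k)$. The fraction of these steps in $R_k$ is
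therefore
\begin{equation}\label{eq:fraction}
 \lesssim\frac{E(R_k)}{2^{-K(k)}/\omega_k}.
\end{equation}
The numerators have a finite sum. The denominators do not, because
$\sum_{k\ge n}2^{-K(k)}/\omega_k\ge1$ for every $n$ (the Abel--Dini argument).
So \eqref{eq:fraction} has limit inferior zero. \qed
\end{proof}

\section{Discussion}

Leike and Hutter concluded from their results that Nicod's criterion should be
given up. Our results show that a follower of Solomonoff has no computable rule
to put in its place. On noisy data, every such rule is almost always right up to
some times and almost always wrong up to others. No choice of universal machine
changes this. There is no conflict with the convergence of the belief in $H$ to
one, since the changes caused by the observations in $F$ are offset by other
changes of the opposite sign.

The benefit of normalization turns out to be specific to the absence of noise.
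On a computable string, the late violations are caused by programs that stop
printing, and normalization removes this effect. With noise, violations also come
from alternatives to $H$ that happen to fit the sample slightly better than the
truth. Normalization also has a cost. The belief $M(H\mid y)$ is limit
computable, and so are the next-symbol predictions of $\Mn$, but no algorithm
converges to $\Mn(H\mid y)$ for even one $y\in G^*$. If limit computability is
required of an ideal learner, as proposed in~\cite{LH15b}, then $\Mn$ qualifies
for prediction but not for the assessment of universal laws.

Our proofs leave two questions open. First, Theorems~\ref{thm:M}
and~\ref{thm:Mnorm} hold almost surely, and we have not determined which notion
of randomness guarantees their conclusions for an individual string. Second, we
have not treated environments in which the noise fades over time. It would be
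interesting to know how fast it must fade for $\Mn$ to obey Nicod's criterion on
a set of time steps of density one.

\section*{List of Notation}
\label{app:notation}

\begin{longtable}{lp{0.76\textwidth}}
$\X$, $G$ & all four observations; the three that are compatible with $H$\\
$F$ & the observations judged by a criterion\\
$H$, $H^c$ & `all ravens are black' and its complement\\
$H^c_n$ & a non-black raven occurs, and the first one comes after step $n$\\
$M$, $\Mn$, $\xi$ & Solomonoff's prior, its normalization, either of the two\\
$K$ & prefix complexity\\
$\emptyset'$, $\emptyset''$ & the halting problem and its jump\\
$\mu$, $\delta$ & a noisy environment and its noise bound\\
$\Delta_\xi(y,a)$ & the change in the belief in $H$ on observing $a$ after $y$\\
$\sigma$ & a criterion\\
$g$ & a computable nondecreasing unbounded function\\
$h$, $d$, $d_n$ & $\xi(y)$, $\xi(y\cap H^c)$, $\xi(y\cap H^c_n)$, each divided
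  by $\mu(y)$\\
$\partial_af(y)$ & the relative change $f(ya)/f(y)-1$\\
$\eps,\beta,\lambda,J,L,t_i$ & the parameters of round $i$, see
  \eqref{eq:parameters}\\
$I_s$, $Z_s$ & the $s$-th slot of a round and its gambler\\
$S$ & the number of gamblers set up in a round\\
$\epsilon$ & the empty string
\end{longtable}

\end{document}
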